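\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,enumerate,fullpage,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{define}[theorem]{Definition}
\newenvironment{proof}{\noindent{\it Proof:~}}{\hfill$\diamondsuit$\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\s}[1]{\boldsymbol{#1}}
\newcommand{\cat}[1]{\xrightarrow{[\s{#1}]}}

\begin{document}

\title{Robust and structural ergodicity of bimolecular networks under antithetic integral control are highly undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The ergodicity of a unimolecular reaction network under antithetic integral control can be certified from the open-loop network, even when its rate parameters are uncertain. We show that no exact test exists for bimolecular networks. We consider the ideal controller, whose species are not degraded, and mass-action networks in which every species is degraded and every other reaction preserves the number of molecules. In open loop, these networks are exponentially ergodic for all rate parameters. In closed loop, deciding ergodicity is $\Sigma^0_2$-complete for given rational parameters, and deciding robust or structural ergodicity is $\Pi^1_1$-complete. The hardness persists when every set-point is attainable in open loop. These results follow from a classification: when the behavior of the closed-loop network depends only on some designated parameters, the possible regions of ergodicity and of transience are exactly the pairs of disjoint effective $F_\sigma$ cones. We also show that a structurally ergodic closed-loop network may have no Foster-Lyapunov function that depends continuously on the parameters.
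\end{abstract}

\section{Introduction}

A controller built inside a living cell has to work with few molecules and with rate parameters that are largely unknown. The antithetic integral controller of Briat, Gupta and Khammash \cite{BGK}, later implemented in bacteria \cite{Aoki}, was designed for this situation. It steers the mean population of a chosen species to a set-point that does not depend on the controlled network. The guarantee is conditional, however, on the ergodicity of the closed-loop network. A designer therefore needs to establish ergodicity for all parameters in a given range (robust ergodicity) or for all positive parameters (structural ergodicity).

For unimolecular networks this can be done from the open-loop network. Stability, output controllability and a lower bound on the set-point make an irreducible closed-loop network ergodic for all controller gains \cite{BGK}. Briat and Khammash \cite{BK16,BK17,BK20} extended these conditions to uncertain networks. In particular, it is shown in \cite{BK17} that robust stability of a unimolecular network is equivalent to a determinant condition, and to the existence of a linear Lyapunov function whose coefficients are polynomial in the parameters. For bimolecular networks, \cite{GBK,BGK,BK17,BK20} give sufficient conditions only. Complete answers are known for other classes, such as one-dimensional networks \cite{WX} and weakly reversible networks \cite{CC,Peng}, but a network containing the antithetic controller belongs to neither. It is also known that a randomly switching network can pass between ergodicity and transience any prescribed finite number of times as one parameter grows \cite{CHX}. These works leave two questions open. Can the open-loop conditions for bimolecular networks be completed into an exact closed-loop test? And what can the set of parameters that give ergodicity look like?

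We answer both questions for the ideal controller, whose species are not degraded. The controlled networks, which we call dissipative, are bimolecular mass-action networks in which each species is degraded and no reaction creates additional molecules. They satisfy the structural ergodicity condition of \cite{GBK,BK17} with the vector of ones. Theorem \ref{th:regions} shows that any two disjoint effective $F_\sigma$ cones occur as the regions of ergodicity and of transience of such a closed-loop network, whatever the values of the remaining parameters, and that no other pair occurs. Theorem \ref{th:complexity} deduces that ergodicity is $\Sigma^0_2$-complete, and that robust and structural ergodicity are $\Pi^1_1$-complete. A single uncertain parameter thus takes the problem outside the arithmetical hierarchy: it stays undecidable even with an oracle that decides ergodicity for all rational parameters. Corollary \ref{cor:lyap} shows that parameter-dependent Lyapunov functions, which are exact for unimolecular networks, are conservative here even if one allows arbitrary dependence on the state and continuous dependence on the parameters.

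The closest undecidability results concern other models. Gamarnik \cite{Gamarnik} proved that the stability of constrained random walks is undecidable. Finiteness of the expected running time of a probabilistic program is $\Sigma^0_2$-complete \cite{KK}, and it is $\Pi^1_1$-complete when required for all schedulers \cite{MS}. Our reduction from trees is analogous to that of \cite{MS}, with one constant rate parameter in place of the scheduler. The simulation of counter machines by molecules, with a small probability of error, is due to \cite{SCWB,AAE}. We also borrow the ideas of broadcasts and resets \cite{BEJ} and of recovery from arbitrary states \cite{Sudo} from population protocols. The new difficulty is that every molecule of the machine decays, and that the rate parameters cannot be tuned. We overcome it by using the control input as a source of speed. The larger the input, the more computation the network completes before one of the molecules involved is lost.

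\textbf{Outline.} Section \ref{sec:prel} contains the definitions and some elementary facts. The network is constructed in Section \ref{sec:net}, and the closed loop is analyzed in Section \ref{sec:closed}. Section \ref{sec:robust} deals with robust and structural ergodicity. Section \ref{sec:ex} gives three examples.

\textbf{Notations.} Species are printed in bold and their populations in plain type. We write $|x|$ for the sum of the entries of a nonnegative vector, $\|\cdot\|$ for the maximum norm, $\mathbf 1$ for the vector of ones and $r^+=\max(r,0)$. The positive constants $c$ and $C$ may change from line to line. They may depend on the network and on its rate parameters. The relation $f\asymp g$ means $cg\le f\le Cg$. A cone is a possibly empty set that is invariant under multiplication by positive scalars.

\section{Preliminaries on reaction networks}\label{sec:prel}

\subsection{Reaction networks and antithetic integral control}

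All networks are finite and have stochastic mass-action kinetics \cite{AK}. Each reaction has its own constant positive rate parameter. The vector of these parameters is denoted by $\omega$, and the generator of the Markov process by $\cL$. An irreducible and non-explosive network is either ergodic (that is, positive recurrent), null recurrent or transient. It is \emph{robustly ergodic} on a set $\cP$ if it is ergodic for all $\omega\in\cP$, and \emph{structurally ergodic} if it is ergodic for all $\omega>0$.

Consider an open-loop network with state $x\in\mathbb Z^d_{\ge0}$, an actuated species $\s{X_1}$ and a controlled species $\s Y$. The \emph{closed-loop network} is obtained by adding the controller of \cite{BGK},
\begin{equation}
\emptyset\xrightarrow{\mu}\s{Z_1},\qquad \s Y\xrightarrow{\theta}\s Y+\s{Z_2},\qquad \s{Z_1}+\s{Z_2}\xrightarrow{\eta}\emptyset,\qquad \s{Z_1}\xrightarrow{k}\s{Z_1}+\s{X_1}.
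\end{equation}
The set-point is $\mu/\theta$. The \emph{input} $u(t)$ is the intensity with which molecules of $\s{X_1}$ are supplied. It equals $kZ_1(t)$ in closed loop and is a positive constant in open loop.

\subsection{Dissipative networks}

\begin{define}\label{def:diss}
An open-loop network is \emph{dissipative} if
\begin{enumerate}[(a)]
\item every species $\s S$ has a degradation reaction $\s S\to\emptyset$;
\item every other reaction has the form $\s{S_1}\to\s{S_2}$ or $\s{S_1}+\s{S_2}\to\s{S_3}+\s{S_4}$;
\item every species is producible, i.e.\ belongs to the smallest set that contains $\s{X_1}$ and contains the products of a reaction whenever it contains its reactants.
\end{enumerate}
\end{define}

Let $\delta$ be the smallest degradation rate. The total population $|X|$ increases with intensity $u$ and decreases with intensity at least $\delta|X|$. It is therefore dominated by an infinite-server queue with service rate $\delta$.

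\begin{lemma}\label{lem:basic}
The following statements hold for every dissipative network and all rate parameters.
\begin{enumerate}[(a)]
\item With a constant input $u>0$, the network is exponentially ergodic. The stationary mean $\bar y(u)$ of $Y$ is continuous in $u$, and $\bar y(u)\le u/\delta$.
\item The closed-loop network is non-explosive and irreducible on $\mathbb Z^{d+2}_{\ge0}$. From a state with at most $a\ge1$ molecules, it is at the origin at time $5$ with probability at least $e^{-Ca^2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Any populations can be obtained from a supply of $\s{X_1}$, by producing enough molecules and degrading the excess. Hence the open-loop network is irreducible. Let $A$ be the drift matrix of its first-order reactions and $S_b$ the stoichiometric matrix of its bimolecular reactions. Then $v=\mathbf 1$ satisfies $v^TS_b=0$ and $v^TA<0$, which implies exponential ergodicity \cite{GBK}. Under the stationary law $\pi_u$, the variable $|X|$ is dominated by a Poisson variable of mean $u/\delta$. This gives the bound on $\bar y$, as well as tightness and uniform integrability for bounded $u$. Any limit of $\pi_{u'}$ as $u'\to u$ solves the balance equations for $u$, and so equals $\pi_u$. This proves (a).

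In closed loop, the reactions that increase the number of molecules have affine propensities, so there is no explosion. To reach the origin, make $Z_1$ and $Z_2$ equal, first producing one $\s Y$ if $Z_1>Z_2$. Then annihilate them and degrade all other molecules. To reach $(x,z_1,z_2)$ from the origin, create one $\s{Z_1}$, produce the populations $x$ and one more $\s Y$, and create $z_2+1$ molecules $\s{Z_2}$. Then annihilate once, degrade the excess and create $z_1$ molecules $\s{Z_1}$. The path to the origin has length $l=O(a)$. Along it, the required reactions have propensity at least $c$, and the total propensity is $O(a^2)$. The probability that exactly these reactions fire in $[0,5]$ is at least $e^{-Ca^2}(5c)^l/l!$, which proves (b).
\end{proof}

We say that \emph{every set-point is attainable} if $\bar y$ maps $\R_{>0}$ onto $\R_{>0}$. By the lemma, it suffices that $\bar y$ be unbounded.

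\subsection{Effective sets of parameters}

\begin{define}
A subset of $\R^m_{>0}$ is an \emph{effective $F_\sigma$ set} if it equals $\bigcup_{i\ge0}\cF_i$, where $\cF_i$ is obtained by removing from $\R^m_{>0}$ a list of open balls with rational centers and radii, and one Turing machine enumerates the $i$-th list on input $i$.
\end{define}

A decision problem is $\Sigma^0_2$ if it has the form $\exists i\,\forall l\ \Psi$, with integers $i,l$ and a decidable condition $\Psi$. It is \emph{arithmetical} if any finite number of integer quantifiers is allowed. It is $\Pi^1_1$ if these may be preceded by a universal quantifier over real vectors. Completeness refers to many-one reductions. A $\Pi^1_1$-complete problem is not arithmetical \cite{Rogers}.

\begin{lemma}\label{lem:upper}
Consider a network that is irreducible on the nonnegative lattice and non-explosive for all $\omega>0$. One can compute from it rational functions $r_0,r_1,\ldots$, without poles for $\omega>0$, such that the mean return time to the origin is $\sup_l r_l(\omega)$. The sets of parameters for which the network is ergodic and for which it is transient are effective $F_\sigma$ sets.
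\end{lemma}
\begin{proof}
Let $r_l$ be the mean time until the return to the origin or the $l$-th jump, whichever comes first. This is a finite sum over paths of products of jump probabilities and mean holding times. The ergodic set is $\bigcup_i\bigcap_l\{r_l\le i\}$. The rational balls in the positive orthant on which $r_l>i$ can be listed, because the first-order theory of the real field is decidable \cite{Tarski}. For transience, use in the same way the mean number of visits to the origin during the first $l$ jumps.
\end{proof}

\section{Computation in a dissipative network}\label{sec:net}

In this section and the next we fix two disjoint effective $F_\sigma$ cones in $\R^m_{>0}$, written as
\[
\cE=\bigcup_{i\ge0}\cF_{2i},\qquad \cT=\bigcup_{i\ge0}\cF_{2i+1}.
\]
We construct a network with $m$ designated rate parameters $\rho=(\rho_1,\ldots,\rho_m)$. The network repeatedly estimates $p=\rho/|\rho|$ and the size of its input. It then decides whether to destroy all the molecules of $\s Y$.

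\subsection{The program}

\begin{lemma}\label{lem:rule}
There are functions $\chi_j:\R^m\to\{0,1\}$, $j\ge0$, that can be evaluated on $2^{-j}\mathbb Z^m\cap[0,1]^m$ in time polynomial in $j$ and have the following property. Given $\rho$, call the index $j$ \emph{high} if $\chi_j=0$ on the closed ball of radius $2^{1-j}$ around $p$, and \emph{low} if $\chi_j=1$ on this ball. Then
\begin{enumerate}[(a)]
\item if $\rho\in\cE$, all large $j$ are high;
\item if $\rho\in\cT$, all large $j$ are low;
\item otherwise, infinitely many $j$ are high and infinitely many are low.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\phi_{i,j}(p)=\min\{1,\ j\max(r-\|p-w\|)^+\}$. The maximum is over the balls, with center $w$ and radius $r$, that are listed for $\cF_i$ within $j$ steps, and it is zero if there are none. As $j$ grows, $\phi_{i,j}(p)$ is nondecreasing. It is always $0$ if $p\in\cF_i$, and it is eventually $1$ otherwise. Define
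\[
g_j=\sum_{i=0}^{j-1}\min_{l\le i}\phi_{l,j},\qquad h_0=0,\qquad h_j=\min\{g_j,\ h_{j-1}+1/4\},
\]
and let $\chi_j$ be the parity of $\lfloor h_j+1/2\rfloor$. The balls involved have $O(j)$ binary digits, so the evaluation takes polynomial time. The function $h_j$ is $j^2$-Lipschitz. Hence a large $j$ is high if $h_j(p)$ is within $1/4$ of an even integer, and low if it is within $1/4$ of an odd integer.

If $\rho\in\cE\cup\cT$, then $g_j(p)$, and so $h_j(p)$, is eventually equal to the least $i$ with $p\in\cF_i$. This gives (a) and (b). Otherwise $g_j(p)$ increases to infinity. Then $h_j(p)$ increases to infinity by steps of at most $1/4$, which gives (c).
\end{proof}

Let $K_0=1$ and $K_{j+1}=2^{2^{K_j}}$. For an integer $K\ge1$, let $j(K)$ be the index with $K_j\le K<K_{j+1}$. The following program runs on a counter machine, started with empty counters, that has access to a coin and to a die with $m$ faces.
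\begin{enumerate}[1.]
\item Toss the coin until it shows heads. Let $K$ be the number of tosses and $j=j(K)$.
\item Throw the die $K$ times. Round the frequencies of its faces down to multiples of $2^{-j}$, and call the resulting vector $\hat p$.
\item If $\chi_j(\hat p)=0$, \emph{halt}. Otherwise \emph{purge}, that is, destroy all the molecules of $\s Y$ and stop.
\end{enumerate}
We write the program with a single die instruction. It executes $O(K^2)$ instructions. Indeed, $j(K)$ is found by repeated halving in $O(K)$ instructions, and the rounding takes $O(2^jK)$. A counter machine simulates a Turing machine with an exponential slowdown \cite{Minsky}, so step 3 takes $2^{j^{O(1)}}=O(K_j)$ instructions.

\subsection{The network}

We abbreviate the reaction $\s S+\s L\to\s{S'}+\s L$ as $\s S\cat{L}\s{S'}$. Every species has a degradation reaction, which we do not list. The other reactions form three groups.

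\medskip\noindent\textbf{Catalysts.} The actuated species is $\s{X_1}=\s{L_0}$, and we include
\begin{equation}\label{eq:ladder}
\begin{gathered}
\s{L_{j-1}}\to\s{L_j},\qquad 2\s{L_j}\to\s{L_j}+\s W\qquad(j=1,\ldots,12),\\
\s{L_3}\to\s{L_*},\qquad \s{L_*}\cat{L_8}\s W,\qquad \s{L_{12}}\to\s Y,\qquad \s{L_0}\to\s W,\qquad \s{L_0}\to\s M.
\end{gathered}
\end{equation}
Each $L_j$ will be of the order of $\sqrt{L_{j-1}}$. For a large input, the catalysts thus provide separated time scales, whatever the rate parameters are.

\medskip\noindent\textbf{Machine.} A \emph{broadcast} with emitter $\s E$, messenger $\s G$, fuel $\s F$, final species $\s{S'}$ and substitutions $\s{U_i}\mapsto\s{U_i'}$ consists of the reactions
\begin{equation}\label{eq:broadcast}
\s F\cat{E}\s G,\qquad \s G\cat{L_1}\s F,\qquad \s{U_i}\cat{G}\s{U_i'},\qquad \s E\cat{L_2}\s{S'}.
\end{equation}
The notation $\s S\Rightarrow\s{S'}\,\{\s{U_i}\mapsto\s{U_i'}\}$ stands for $\s S\cat{L_3}\s E$ together with \eqref{eq:broadcast}, where the fuel is $\s M$ and $\s E,\s G$ are new species. Counter $i$ is stored as the population of a species $\s{N_i}$. Each instruction has its own species $\s Q$ and is implemented as follows, with new species $\s{Q^+},\s{Q^?},\s{N_Q}$ where they appear.
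\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{p{0.35\textwidth}|p{0.57\textwidth}}
Instruction & Reactions\\\hline
Increment counter $i$, go to $\s{Q'}$ & $\s Q\cat{L_3}\s{Q^+}$,\quad $\s{Q^+}+\s M\to\s{Q'}+\s{N_i}$\\
If counter $i$ is positive, decrement it and go to $\s{Q'}$; otherwise go to $\s{Q''}$ & $\s Q\Rightarrow\s{Q^?}\,\{\s{N_i}\mapsto\s{N_Q}\}$,\quad $\s{Q^?}\cat{L_4}\s{Q''}$,\newline $\s{N_Q}\Rightarrow\s M\,\{\s{N_Q}\mapsto\s{N_i},\ \s{Q^?}\mapsto\s{Q'}\}$\\
Toss the coin & $\s Q\cat{L_*}\s{Q'}$ (heads),\quad $\s Q\cat{L_3}\s{Q''}$ (tails)\\
Throw the die & $\s Q\cat{L_3}\s{Q^{(i)}}$ with rate parameter $\rho_i$, $1\le i\le m$\\
Halt & $\s Q\cat{L_3}\s M$\\
Purge & $\s Q\Rightarrow\s M\,\{\s Y\mapsto\s W\}$
\end{tabular}
\end{center}
The \emph{machine species} are $\s M$ and the species introduced in this group. Those other than $\s M$ and the messengers are called \emph{active}.

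\medskip\noindent\textbf{Reset.} We add the reaction $\s{L_{10}}\to\s{E_0}$, whose firings are called \emph{triggers}. We add a broadcast with emitter $\s{E_0}$, messenger $\s{G_0}$, fuel $\s W$, final species $\s R$ and substitutions $\s S\mapsto\s M$ for all active species $\s S$. Finally we add $\s R\cat{L_3}\s{Q_0}$, where $\s{Q_0}$ is the first instruction.

\medskip
Species that are not producible are deleted, together with the reactions in which they are reactants. This only restricts the process to a closed set of states, so it does not affect the estimates below. The resulting network is dissipative, and it is computable from the machine that describes $\cE$ and $\cT$.

\subsection{Preliminary results}

Fix arbitrary rate parameters and a constant $\Lambda>0$. Let $n$ be large, and put
\[
n_j=n^{2^{-j}},\qquad \nu=n_8,\qquad\text{so that}\qquad n_3=\nu^{32},\quad n_4=\nu^{16},\quad n_{10}=\nu^{1/4},\quad n_{12}=\nu^{1/16}.
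\]
We call $n$ \emph{high} (resp.\ \emph{low}) if $j(K)$ is high (resp.\ low) for all integers $K\in[\nu^{1/2},\nu^2]$. The process, in open or closed loop, starts from any state with $|x|\le\Lambda n$. We follow it up to the time
\[
\tau_0=\min\big\{5,\ \inf\{t:u(t)\notin[kn/2,2kn]\}\big\}.
\]
All estimates are uniform in the initial state. A probability is \emph{negligible} if it is $O(n^{-D})$ for every $D$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability.

\begin{lemma}\label{lem:bd}
Let $\sigma\le\sigma'\le5$ be stopping times, and let $q\ge n^\varepsilon$ for a fixed $\varepsilon>0$. Suppose that on $[\sigma,\sigma')$ a population $\xi\le Cn$ makes jumps $\pm1$ with intensities $\lambda^\pm\le Cn^2$. Let $\beta>0$.
\begin{enumerate}[(a)]
\item If $\lambda^+\ge\max(2\lambda^-,\beta)$ whenever $\xi\le2q$, then w.o.p.\ $\xi\ge q$ on $[\sigma+12q/\beta,\sigma')$.
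\item If $\lambda^-\ge\max(2\lambda^+,\beta\xi)$ whenever $\xi\ge q$, then w.o.p.\ $\xi\le2q$ on $[\sigma+\beta^{-1}\log^2n,\sigma')$.
\end{enumerate}
\end{lemma}
\begin{proof}
All processes are stopped at $\sigma'$. In case (a), $e^{\beta t/12}(2/3)^{\xi}$ is a supermartingale while $\xi\le2q$, since $-\lambda^+/3+\lambda^-/2\le-\beta/12$. The probability that $\xi\le2q$ lasts for a time $12q/\beta$ is thus at most $(9/(4e))^q$. Each later excursion into $\{\xi\le2q\}$ goes below $q$ with probability at most $(2/3)^{q-1}$. The mean number of excursions is $O(n^2)$.

In case (b), $e^{\beta t/2}\xi$ and $(3/2)^\xi$ are supermartingales while $\xi\ge q$. The first shows that w.o.p.\ $\xi$ goes below $q$ within a time $\beta^{-1}\log^2n$. The second bounds the later excursions as before.
\end{proof}

\begin{lemma}\label{lem:env}
Let $P$ be the total population of the machine species. W.o.p., at all times in $[1,\tau_0)$,
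\begin{equation}\label{eq:env}
|X|\le Cn,\quad L_j\asymp n_j\ \ (0\le j\le12),\quad L_*\asymp n_3/\nu,\quad W+G_0\ge cn,\quad P\ge cn.
\end{equation}
\end{lemma}
\begin{proof}
The number of molecules supplied before $\tau_0$ is dominated by a Poisson variable of mean $10kn$. This gives the first bound on $[0,\tau_0)$. We now apply Lemma \ref{lem:bd} to one population after another. Each application is stopped when an earlier bound fails, and its delay will be at most $1/20$.

For $L_0$ we have $\lambda^+\ge kn/2$ and $\lambda^-\le CL_0$, so part (a) applies with $q=cn$ and $c$ small. For $L_j$ with $j\ge1$ we have $\lambda^+\asymp n_j^2$ and $\lambda^-\asymp L_j^2$. Parts (a) and (b) apply with $q=cn_j$ and $q=Cn_j$, and the delays are $O(n_j^{-1}\log^2n)$. For $L_*$ we have $\lambda^+\asymp n_3$ and $\lambda^-\asymp\nu L_*$, and both parts apply with $q\asymp n_3/\nu$. Finally, $W+G_0$ and $P$ increase with intensity at least $cL_0$ and decrease only by degradation. They are treated like $L_0$.
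\end{proof}

Let $\tau$ be the minimum of $\tau_0$ and of the first time $t\ge1$ at which \eqref{eq:env} fails. In the rest of this section, the probability that a statement about an interval $[t,t']$ fails means the conditional probability, given the past at the stopping time $t\ge1$, that it fails \emph{and} $t'<\tau$. We may therefore use \eqref{eq:env} to bound all intensities. We put
\[
t_1=t+n^{-3/8},\qquad t_2=t+2n^{-3/8},\qquad t_3=t+n^{-3/16}=t+\nu^{-48}.
\]

\begin{lemma}\label{lem:pulse}
Suppose that the emitter of a broadcast appears at time $t$. Count a failure only if no other molecule of its species is present and $F+G\ge cn$ during $[t,t_3]$. Then, except with probability $O(n^{-1/8})$, we have $G\ge cn^{1/2}$ on $[t_1,t_2]$, the emitter turns into the final species during $(t_2,t_3)$, and $G(t_3)=0$.
\end{lemma}
\begin{proof}
The emitter is converted at a rate of order $n^{1/4}$ and degraded at a constant rate. Except with probability $O(n^{-1/8})$, it is converted between $t_2$ and $t+n^{-3/16}/2$. While it is present, $G$ has intensities $\lambda^+\asymp F$ and $\lambda^-\asymp n^{1/2}G$. Lemma \ref{lem:bd}(a) applies with $q=cn^{1/2}$ and a delay $O(n^{-1/2})$. After the conversion, each of the $O(n)$ messengers disappears at a rate of order $n^{1/2}$. W.o.p.\ none is left at time $t_3$.
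\end{proof}

A trigger is \emph{clean} if $E_0=R=0$ just before it. The network is \emph{idle} if $E_0=G_0=R=0$ and $\s M$ is the only machine species present. An idle network stays idle until the next trigger, which is then clean. The next lemma makes no assumption on the state of the machine.

\begin{lemma}\label{lem:run}
A clean trigger at time $t$ is \emph{successful} except with probability $O(\nu^{-1/2})$. This means that there is no other trigger in $(t,t+1/\nu]$, that the network is idle at time $t+1/\nu$, and that
\begin{enumerate}[(a)]
\item if $n$ is low, all the molecules of $\s Y$ present at time $t$ have disappeared by time $t+1/\nu$;
\item if $n$ is high and the network was idle just before $t$, the messenger of the purge instruction is absent during $[t,t+1/\nu]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Another trigger has probability $O(n_{10}/\nu)=O(\nu^{-3/4})$, and we exclude it.

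\emph{The reset.} Apply Lemma \ref{lem:pulse} to $\s{E_0}$. Let $H$ be the number of active molecules, with those of the species $\s{Q^+}$ counted twice. On $[t_1,t_2]$ we have $R=0$, so only the reactions $\s Q\cat{L_3}\s{Q^+}$ increase $H$. Each active molecule is removed by $\s{G_0}$ at rate at least $cn^{1/2}$. The drift of $H$ is therefore at most $(Cn^{1/8}-cn^{1/2})H$. Since $H(t_1)=O(n)$, w.o.p.\ $H(t_2)=0$. The molecule $\s R$ survives until $t_3$ except with probability $O(n_3\nu^{-48})=O(\nu^{-16})$. In that case $H=0$ on $[t_2,t_3]$, and w.o.p.\ all the messengers disappear. At time $t_3$ we then have $R=1$, $E_0=G_0=0$, and no machine species other than $\s M$.

\emph{The instructions.} Call $\s R$ and the species of the forms $\s Q,\s{Q^?},\s{N_i},\s{N_Q}$ \emph{resting}. Call a reaction \emph{slow} if it converts a resting molecule with the catalyst $\s{L_3}$, $\s{L_4}$ or $\s{L_*}$. A state is \emph{quiet} if it contains no emitter, no messenger and no $\s{Q^+}$. A \emph{step} starts in a quiet state, waits for a slow reaction, and ends $\nu^{-48}$ time units after that reaction.

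Consider a step that starts with $O(\nu^4)$ resting molecules, exactly one of which is of the form $\s R$, $\s Q$ or $\s{Q^?}$. We exclude the following events.
\begin{itemize}
\item The wait exceeds $\nu^{-15}$. This is negligible, since the slow reactions have total intensity at least $cn_4=c\nu^{16}$.
\item A resting molecule or a $\s{Q^+}$ is degraded. This has probability $O(\nu^4\nu^{-15})=O(\nu^{-11})$.
\item A second slow reaction fires. This has probability $O(\nu^4n_3\nu^{-48})=O(\nu^{-12})$.
\item The slow reaction is $\s{Q^?}\cat{L_4}\s{Q''}$ although $N_Q>0$. This has probability $O(n_4/n_3)=O(\nu^{-16})$.
\item The slow reaction creates an emitter and the conclusion of Lemma \ref{lem:pulse} fails. The lemma applies because $M+G\ge P-O(\nu^4)$, so this has probability $O(\nu^{-32})$.
\item A molecule present at the start of the broadcast and subject to one of its substitutions is still unchanged at the end of the step, or a $\s{Q^+}$ has not reacted with $\s M$. This is negligible, since each of these $O(n)$ molecules reacts at rate at least $cn^{1/2}$ for a time $n^{-3/8}$.
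\end{itemize}
Outside these events, the step ends in a quiet state and has exactly the effect written in the table. Only the test of a counter needs a comment. Its first step turns all the $\s{N_i}$ into $\s{N_Q}$. If there are none, its second step leads to $\s{Q''}$. Otherwise, its second step removes one $\s{N_Q}$, turns the others back into $\s{N_i}$ and leads to $\s{Q'}$.

Each step adds at most one resting molecule. Hence, for any fixed $C$ and except with probability $O(\nu^{-7})$, the network follows the program until it stops or $C\nu^4$ steps have been made. This takes a time $O(\nu^{-11})$.

\emph{The coin and the die.} Given the past, each toss shows heads with a probability of order $L_*/L_3\asymp1/\nu$. Thus heads first appears at a toss number $K\in[\nu^{1/2},\nu^2]$, except with probability $O(\nu^{-1/2})$. The reactions of the die have the same reactants, so the successive throws are independent with law $p$. (If there are finitely many, extend the sequence by independent throws.) By Hoeffding's inequality, w.o.p.\ the frequencies in the first $l$ throws are within $l^{-1/4}$ of $p$ for all $l\ge\nu^{1/2}$. For large $K$ we have $K^{-1/4}\le2^{-j(K)}$, and so $\|\hat p-p\|\le2^{1-j(K)}$.

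Outside the union of all the excluded events, the program stops after $O(K^2)=O(\nu^4)$ steps and leaves the network idle. It halts if $n$ is high and it purges if $n$ is low.
\end{proof}

\subsection{The response to a large input}

\begin{proposition}\label{prop:response}
The following statements hold as $n\to\infty$, uniformly in the initial states with $|x|\le\Lambda n$.
\begin{enumerate}[(a)]
\item If $n$ is high, the probability that $\tau_0=5$ and $\min_{[3,4]}Y<c\nu^{1/16}$ tends to zero.
\item If $n$ is low, then w.o.p.\ $\int_3^4Y(t)1_{\{t<\tau_0\}}\,dt\le C\nu^{-1/16}$.
\end{enumerate}
\end{proposition}
\begin{proof}
By Lemma \ref{lem:env} we may replace $\tau_0$ by $\tau$. Triggers have an intensity of order $\nu^{1/4}$. From any time $t\ge1$, with probability $1-o(1)$ there is no trigger in $[t,t+1/\nu]$ and all the $O(n)$ molecules $\s{E_0}$ and $\s R$ disappear during this interval. The next trigger is then clean.

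(a) With probability $1-o(1)$, there is a clean trigger in $[1,3/2]$. By Lemma \ref{lem:run}, the mean number of unsuccessful clean triggers in $[1,4]$ is $O(\nu^{1/4}\nu^{-1/2})=o(1)$. Suppose that there are none. By induction, every later trigger up to time $4$ finds the network idle, and the purge messenger is absent during $[2,4]$. As long as it is absent, $Y$ has intensities $\lambda^+\asymp\nu^{1/16}$ and $\lambda^-\asymp Y$. Lemma \ref{lem:bd}(a), started at time $2$ with $q=c\nu^{1/16}$ and $c$ small, gives the result.

(b) Consider an interval of length $\nu^{-1/4}$ in $[2,4]$. With probability at most $1-c$, whatever the past, it fails to have a successful clean trigger in its first half. Cut $[2,4]$ into blocks of length $\nu^{-1/8}$. A block contains $\lfloor\nu^{1/8}\rfloor$ such intervals. Hence, w.o.p., every block that ends before $\tau$ destroys all the molecules of $\s Y$ present at its start. A molecule of $\s Y$ present at a time $t\in[3,4]$ with $t<\tau$ then has age at most $2\nu^{-1/8}$. W.o.p., only $O(\nu^{1/16})$ molecules of $\s Y$ are produced in $[2,\tau)$. The integral is at most the product of these two bounds.
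\end{proof}

\section{Ergodicity regions of closed-loop networks}\label{sec:closed}

\subsection{Preliminaries}

We now close the loop around the network of Section \ref{sec:net}. All rate parameters, including those of the controller, remain arbitrary. The first lemma gives a drift condition on a range of high values.

\begin{lemma}\label{lem:high}
There are $\lambda<1$ and a function $\Phi\ge1$ of the closed-loop state with the following properties.
\begin{enumerate}[(a)]
\item $\Phi\ge e^{c(|x|+z_1+z_2)}$, and $\E[\Phi(t)]\le C\Phi(0)$ for $t\le5$.
\item If $a$ is large, $b\le\infty$ and all $n\in[a,b]$ are high, then $\E[\Phi(5)]\le\lambda\Phi(0)$ whenever $3a\le\log\Phi(0)\le b$.
\end{enumerate}
Here $\Phi(t)$ denotes the value of $\Phi$ at the state at time $t$.
\end{lemma}
\begin{proof}
Let $\alpha=6\theta/\delta$ and $U=z_2-z_1/2+\alpha|x|$, and let $0<s\le\min(1,1/\alpha)$. Using $e^r-1\le2r$ and $e^{-r}-1\le-r/2$ for $r\in[0,1]$, we obtain
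\[
\cL e^{sU}\le s\,e^{sU}\Big(-\frac\mu4-\theta|x|+z_1\Big(2\alpha k-\frac{\eta z_2}4\Big)\Big).
\]
The bracket exceeds $-\mu/4$ only if $z_2\le8\alpha k/\eta$ and $|x|\le2\alpha kz_1/\theta$. In that case $U\le C(1+z_1)$, with $C$ independent of $s$. We can thus fix $s$ so small that $\cL e^{sU}\le-\gamma e^{sU}+Ce^{z_1/2}$, where $\gamma=s\mu/4$.

Let $\Pi$ be the number of firings of $\emptyset\to\s{Z_1}$ in $[0,5]$. It is a Poisson variable of mean $5\mu$, and $Z_1(t)\le z_1+\Pi$. Dynkin's formula, with localization and Fatou's lemma, gives for $t\le5$
\begin{equation}\label{eq:exp}
\E[e^{sU(t)}]\le e^{-\gamma t}e^{sU(0)}+Ce^{z_1/2},\qquad \E[e^{Z_1(t)}]\le Ce^{z_1}.
\end{equation}
Define $\Phi=e^{z_1}+e^{sU}$. Statement (a) follows from \eqref{eq:exp} and from $|x|+z_1+z_2\le C\max(z_1,U)$. For (b), it is enough by \eqref{eq:exp} to show that $\E[e^{Z_1(5)}]=o(\Phi(0))$ as $a\to\infty$. If $sU(0)\ge2z_1$, this holds because $e^{z_1}\le\Phi(0)^{1/2}$.

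If $sU(0)<2z_1$, put $n=z_1$. Then $e^n\le\Phi(0)\le2e^{2n}$, so $n\in[a,b]$ is high. Also $|x|\le\Lambda n$ with $\Lambda=(2/s+1/2)/\alpha$. We claim that $Z_1(5)-n\to-\infty$ in probability, uniformly in these initial states. We may assume that $\Pi\le n/4$. If $Z_1$ goes below $n/2$ during $[0,5]$, then $Z_1(5)\le3n/4$. Otherwise $\tau_0=5$. By Proposition \ref{prop:response}(a), except with probability $o(1)$, at least $c\nu^{1/16}$ molecules $\s{Z_2}$ are then created during $[3,4]$. Each is annihilated at rate at least $\eta n/2$. Hence $Z_1(5)\le n+\Pi-c\nu^{1/16}$, again except with probability $o(1)$. This proves the claim. Since $Z_1(5)-n\le\Pi$, uniform integrability gives $\E[e^{Z_1(5)-n}]\to0$.
\end{proof}

The second lemma shows that the integrator winds up across a range of low values.

\begin{lemma}\label{lem:low}
Let $a$ be a large integer, let $a<b\le\infty$, and suppose that all $n\in[a,b]$ are low. Start with $a$ molecules $\s{Z_1}$ and no other molecule, and put $n(t)=a+\mu t$. Then, with probability at least $1/2$, we have $Z_1(t)\ge3n(t)/4$ for all $t$ with $n(t)\le b$.
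\end{lemma}
\begin{proof}
Let $I(t)=\theta\int_0^tY(t')\,dt'$. The random time change representation \cite{AK} gives unit Poisson processes $\Pi_1,\Pi_2$ such that
\begin{equation}\label{eq:sandwich}
a+\Pi_1(\mu t)-\Pi_2(I(t))\le Z_1(t)\le a+\Pi_1(\mu t).
\end{equation}
Take $\Lambda=4k/\delta$. For an integer $i\ge0$, let $\sigma_i$ be the first time $t\ge i$ with $Z_1(t)\notin[n(i)/2,2n(i)]$. The probability of each of the following events tends to one as $a\to\infty$.
\begin{enumerate}[(i)]
\item $|\Pi_l(r)-r|\le(a+r)/20$ for all $r\ge0$ and $l=1,2$.
\item $I(3)\le a/20$.
\item For every integer $i\ge0$ with $n(i)\le b$ and $|X(i)|\le\Lambda n(i)$,
\[
\theta\int_{i+3}^{i+4}Y(t)1_{\{t<\sigma_i\}}\,dt\le\frac\mu{20},\qquad\text{and}\qquad |X(i+1)|\le\Lambda n(i)\ \text{ if }\sigma_i\ge i+1.
\]
\end{enumerate}
For (i), this is the strong law of large numbers. For (ii), note that $O(a)$ molecules are supplied on average during $[0,3]$. Each firing of $2\s{L_1}\to\s{L_1}+\s W$ uses up one of them, so $\E\int_0^3L_1(L_1-1)\,dt=O(a)$. Hence $\E\int_0^3L_1\,dt=O(\sqrt a)$. Since $Y$ is at most the number of firings of $\s{L_1}\to\s{L_2}$, we get $\E[I(3)]=O(\sqrt a)$.

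In (iii), the first bound is Proposition \ref{prop:response}(b), applied at time $i$ with $n=n(i)$. For the second, the comparison with a queue bounds $|X(i+1)|$ by the sum of a binomial and a Poisson variable, of total mean at most $\Lambda n(i)(1+e^{-\delta})/2$. Both bounds fail with probability $O(n(i)^{-2})$, and the sum over $i$ is $O(1/a)$.

Assume (i)--(iii), and let $t^*=\inf\{t:Z_1(t)<3n(t)/4\}$. Suppose that $t^*$ is finite and $n(t^*)\le b$. By (i) and \eqref{eq:sandwich}, $Z_1(t)\le21n(t)/20$ for all $t$. Hence $\sigma_i\ge\min(t^*,i+5)$. By induction, $|X(i)|\le\Lambda n(i)$ for all $i\le t^*$. Then (ii) and (iii) give $I(t^*)\le n(t^*)/20$, and (i) and \eqref{eq:sandwich} give $Z_1(t^*)\ge4n(t^*)/5$. This contradicts the definition of $t^*$ and the right-continuity of $Z_1$.
\end{proof}

\subsection{Main result}

We say that a network \emph{realizes} a pair $(\cE,\cT)$ of subsets of $\R^m_{>0}$ if its rate parameters split as $\omega=(\rho,\kappa)$, with $\rho\in\R^m_{>0}$, in such a way that for all $\kappa>0$ the network is ergodic if $\rho\in\cE$, transient if $\rho\in\cT$, and null recurrent otherwise.

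\begin{theorem}\label{th:regions}
Let $\cE,\cT\subset\R^m_{>0}$. The following statements are equivalent.
\begin{enumerate}[(a)]
\item The pair $(\cE,\cT)$ is realized by a mass-action network, of any molecularity, that is irreducible on the nonnegative lattice and non-explosive for all rate parameters.
\item The sets $\cE$ and $\cT$ are disjoint effective $F_\sigma$ cones.
\item The pair $(\cE,\cT)$ is realized by a dissipative network in closed loop with the antithetic integral controller, with $\mu,\theta,\eta,k$ among the entries of $\kappa$.
\end{enumerate}
Moreover, the network in (c) can be computed from a description of $\cE$ and $\cT$, and chosen with the following properties. If $\rho\in\cE$, the closed-loop network is exponentially ergodic, all its moments converge and $\E[Y(t)]\to\mu/\theta$. If $\rho\notin\cT$, every set-point is attainable.
\end{theorem}
\begin{proof}
Statement (c) implies (a) by Lemma \ref{lem:basic}. Assume (a). The proof of Lemma \ref{lem:upper}, with $\kappa=\mathbf 1$, shows that $\cE$ and $\cT$ are effective $F_\sigma$ sets. They are disjoint, and they are cones because multiplying $\omega$ by a scalar only rescales time. Hence (a) implies (b). Now assume (b), and take the network of Section \ref{sec:net}. We follow the three cases of Lemma \ref{lem:rule}.

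\emph{Case $\rho\in\cE$.} All large $n$ are high. Lemma \ref{lem:high} gives $\E[\Phi(5)]\le\lambda\Phi(0)$ outside a finite set. The process sampled at the multiples of $5$ is irreducible and aperiodic. By the geometric ergodic theorem \cite[Theorem 15.0.1]{MT}, it has a stationary law, and the means of functions bounded by $\Phi$ converge uniformly at a geometric rate. Lemma \ref{lem:high}(a) extends this to continuous time and to all moments. Since $\frac{d}{dt}\E[Z_1-Z_2]=\mu-\theta\E[Y]$ and both means converge, $\E[Y(t)]\to\mu/\theta$.

\emph{Case $\rho\in\cT$.} All large $n$ are low. By Lemma \ref{lem:low} with $b=\infty$, we have $Z_1(t)\to\infty$ with positive probability. The network is transient.

\emph{Case $\rho\notin\cE\cup\cT$.} For a large index $j$, put $a=K_j^{512}$ and $b=K_{j+1}$. If $n\in[a,b]$, then $K_j\le\nu^{1/2}$ and $\nu^2<K_{j+1}$. So all $n\in[a,b]$ are high if $j$ is high, and all are low if $j$ is low. Both cases occur for infinitely many $j$, and $a^{-2}\log b\to\infty$ as $j\to\infty$.

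Take $j$ high. Consider the sampled chain and the finite set $D=\{\log\Phi\le3a\}$. One step after a visit to $D$, the mean of $\Phi$ is at most $Ce^{3a}$. On the finite set $\{3a<\log\Phi\le b\}$, which the chain leaves almost surely, $\Phi$ is a supermartingale. The chain thus fails to return to $D$ with probability at most $Ce^{3a-b}$. Started at the origin, it visits $D$ at least $ce^{b-3a}$ times on average. The states of $D$ have $O(a)$ molecules, so by Lemma \ref{lem:basic}(b) the mean number of visits to the origin is at least $e^{b-Ca^2}$. Letting $j\to\infty$ proves recurrence.

Take $j$ low. From the origin, the first $a$ reactions are all $\emptyset\to\s{Z_1}$ with probability $\prod_{i<a}\mu/(\mu+ki)\ge e^{-Ca^2}$. By Lemma \ref{lem:low}, the mean return time to the origin is at least $e^{-Ca^2}(b-a)/(2\mu)$. Letting $j\to\infty$ shows that it is infinite. The network is null recurrent, and (c) is proved.

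Finally, if $\rho\notin\cT$, there are arbitrarily large high $n$. Run the open-loop network in its stationary regime with $u=kn$. Then $\tau_0=5$, and $|X(0)|\le4kn/\delta$ with probability tending to one. Proposition \ref{prop:response}(a) gives $\bar y(kn)\ge c\nu^{1/16}$, so $\bar y$ is unbounded.
\end{proof}

For a unimolecular network, the set of parameters for which the drift matrix is Hurwitz stable is open and semialgebraic. The tests of \cite{BK17} rest on this algebraic structure. The theorem shows that none of it is left for bimolecular closed-loop networks, even though their open-loop stability is evident.

\section{Robust and structural ergodicity}\label{sec:robust}

\subsection{Main result}

A \emph{tree} is a set of finite words over the nonnegative integers that is closed under taking prefixes. We use two classical facts \cite{Rogers}. Deciding whether a Turing machine enumerates a finite set is $\Sigma^0_2$-complete. Deciding whether a primitive recursive tree has no infinite branch is $\Pi^1_1$-complete.

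\begin{theorem}\label{th:complexity}
Consider dissipative networks in closed loop with the antithetic integral controller.
\begin{enumerate}[(a)]
\item Deciding ergodicity, given the network and rational rate parameters, is $\Sigma^0_2$-complete.
\item Deciding robust ergodicity, given the network and a compact box of positive parameters with rational vertices, is $\Pi^1_1$-complete. This remains true for one fixed network and boxes in which only one parameter is uncertain.
\item Deciding structural ergodicity, given the network, is $\Pi^1_1$-complete.
\end{enumerate}
In each case, the hardness holds for networks in which every set-point is attainable for all rate parameters.
\end{theorem}
\begin{proof}
By Lemmas \ref{lem:basic} and \ref{lem:upper}, ergodicity at $\omega$ is the statement $\exists i\,\forall l\ r_l(\omega)\le i$. It is $\Sigma^0_2$ for rational $\omega$, and quantifying over a box or over the orthant gives a $\Pi^1_1$ statement. For the hardness we apply Theorem \ref{th:regions} with $m=2$ and $\cT=\emptyset$, so that every set-point is attainable.

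Given a Turing machine, let the $i$-th closed set be $\R^2_{>0}$ if the machine enumerates at most $i$ elements, and empty otherwise. The union $\cE$ of these sets is an effective $F_\sigma$ cone. The closed-loop network is ergodic at $\omega=\mathbf 1$ if and only if the enumerated set is finite. This proves (a).

Next, assign computably to each word $w$ a nonempty open interval $J_w$ with rational endpoints. The empty word receives $(1,2)$. The intervals $J_{w0},J_{w1},\ldots$ have disjoint closures contained in $J_w$, and their total length is at most half that of $J_w$. For a primitive recursive tree $\Upsilon$, let
\begin{equation}\label{eq:tree}
\Gamma_\Upsilon=\bigcap_{i\ge0}\ \bigcup_{w\in\Upsilon\text{ of length }i}J_w,\qquad \cE_\Upsilon=\{\rho:\rho_1/\rho_2\notin\Gamma_\Upsilon\}.
\end{equation}
The points of $\Gamma_\Upsilon$ correspond one-to-one to the infinite branches of $\Upsilon$. The set $\cE_\Upsilon$ is an effective $F_\sigma$ cone, with a description computable from $\Upsilon$. Let $\cP_*$ be the box in which $\rho_1\in[1,2]$ and all other parameters equal $1$. For the network that realizes $(\cE_\Upsilon,\emptyset)$, structural ergodicity and robust ergodicity on $\cP_*$ are both equivalent to the absence of an infinite branch. This proves (c) and the first part of (b).

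To obtain a fixed network, list the primitive recursive trees as $\Upsilon_0,\Upsilon_1,\ldots$ and replace $\Gamma_\Upsilon$ by $\bigcup_e(e+\Gamma_{\Upsilon_e})$. The terms of this union lie in the disjoint intervals $(e+1,e+2)$. The union over $e$ therefore commutes with the intersection in \eqref{eq:tree}, and we again obtain an effective $F_\sigma$ cone. The corresponding network is robustly ergodic for $\rho_1\in[e+1,e+2]$, with all other parameters equal to $1$, if and only if $\Upsilon_e$ has no infinite branch.
\end{proof}

Consider any class of finite certificates whose validity is decidable, or merely arithmetical. The instances that have a certificate form an arithmetical set. If the certificates are sound, the theorem shows that they miss some robustly ergodic and some structurally ergodic networks. This applies, for instance, to any effective hierarchy of linear or semidefinite programs.

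\subsection{Parameter-dependent Lyapunov functions}

The next obstruction also covers certificates that have no finite description. A \emph{continuous Foster-Lyapunov function} on a compact box $\cP$ is a family of nonnegative functions $V_\omega$ of the state with two properties. The value at each state is continuous in $\omega\in\cP$, and there is a finite set $D$ of states outside of which $\cL V_\omega\le-1$ for all $\omega\in\cP$. For robustly stable unimolecular networks, a multiple of the function $v(\omega)^Tx$ constructed in \cite{BK17} has these properties.

\begin{corollary}\label{cor:lyap}
There is a dissipative network whose closed-loop network is exponentially ergodic for all rate parameters, but has no continuous Foster-Lyapunov function on the box $\cP_*$.
\end{corollary}
\begin{proof}
Suppose that a structurally ergodic closed-loop network has such a function, and let $\pi_\omega$ be its stationary law. By compactness, $\cL V_\omega\le-1+B1_D$ with $B$ independent of $\omega\in\cP_*$. Dynkin's formula gives $\pi_\omega(D)\ge1/B$. Fix a path from each state of $D$ to the origin. The balance equations along these paths give $\pi_\omega(D)\le B'\pi_\omega(0)$, with $B'$ independent of $\omega\in\cP_*$. The mean return time $1/(\mu\pi_\omega(0))$ is thus bounded on $\cP_*$, that is,
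\begin{equation}\label{eq:uniform}
\exists i\ \forall l\quad \max_{\omega\in\cP_*}r_l(\omega)\le i.
\end{equation}
The inequality is decidable \cite{Tarski}, so \eqref{eq:uniform} is a $\Sigma^0_2$ statement. It implies robust ergodicity on $\cP_*$. If the corollary were false, the network that realizes $(\cE_\Upsilon,\emptyset)$ would satisfy \eqref{eq:uniform} exactly when $\Upsilon$ has no infinite branch. A $\Pi^1_1$-complete problem would then be $\Sigma^0_2$, which is impossible.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Example 1 - Three dense phases}

Let $\cE=\{\rho:\rho_1/\rho_2\in\mathbb Q\}$ and $\cT=\{\rho:\rho_1/\rho_2\in\sqrt2\,\mathbb Q\}$. Each is the union of a computable sequence of rays, so Theorem \ref{th:regions} applies. The closed-loop network is exponentially ergodic and tracks its set-point when $\rho_1/\rho_2$ is rational. It is transient when this ratio is a rational multiple of $\sqrt2$, and null recurrent otherwise. Each of the three behaviors occurs on a dense set of parameters, and no tuning of the controller changes it.

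\subsection{Example 2 - All or nothing}

Given a Turing machine, let $(\cE,\cT)=(\R^2_{>0},\emptyset)$ if it halts and $(\cE,\cT)=(\emptyset,\R^2_{>0})$ if it does not. A description is computable from the machine. Take $\cF_{2i}$ to be the orthant if the machine halts within $i$ steps and empty otherwise. For $\cF_{2i+1}$, start listing all balls once the machine halts. The closed-loop network is then either exponentially ergodic for all parameters or transient for all parameters, and no algorithm can tell which. Undecidability is therefore not confined to parameters near a stability boundary.

\subsection{Example 3 - A failure that sampling cannot find}

There is a primitive recursive tree $\Upsilon$ that has an infinite branch but no computable one \cite{Rogers}. The set $\Gamma_\Upsilon$ in \eqref{eq:tree} is then nonempty, and it has Lebesgue measure zero. It contains no computable number, since a branch can be computed from any of its points. The network that realizes $(\cE_\Upsilon,\emptyset)$ is thus exponentially ergodic at almost every parameter vector and at every computable one. Yet it is not structurally ergodic, and not robustly ergodic on $\cP_*$.

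\section{Conclusion}

For bimolecular networks, structural stability of the open-loop network and attainability of every set-point do not imply ergodicity under antithetic integral control. No decidable condition can fill the gap, and the robust and structural problems are strictly harder than the nominal one. These are worst-case results. The networks have many species, and the behavior that decides their ergodicity takes place at extremely large populations. The proofs also use the ideal integrator, since a degraded $\s{Z_1}$ could not wind up. Exact tests may still exist for smaller classes, for example networks with few species or with a monotone response to their input. Finding the largest natural classes of this kind remains an open problem.

\end{document}
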